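# In-situ Hamiltonian Learning without a Drive: the Optimal Cost of Ramsey Experiments on a Fully Connected Ising System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wu and Niu learn the couplings of a fully connected $n$-atom Ising Hamiltonian in situ by driving one atom at a time. Their total evolution time is $O(n^{3/2}/\epsilon)$ with digital gates and $O(n^2/\epsilon)$ without them. We ask what can be done with no drive at all, when each experiment consists of a product state, one uninterrupted evolution and single-atom measurements. We show that root-mean-square error $\epsilon$ is reached in time $n\,\mathrm{polylog}(n)/\epsilon$ for every choice of bounded couplings, and that for $\epsilon\le1/n$ this is optimal up to logarithms. The algorithm lets many probe atoms become entangled through the unknown interaction itself. The lower bound rests on a result of independent interest: a weighted graph state with uniformly random phases has geometric entanglement $n-\mathrm{polylog}(n)$. Our results concern evolution time, and the classical post-processing is not efficient.

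## I. Introduction

In-situ learning characterizes a device while all of its interactions stay on. For the fully connected Ising Hamiltonian, Liu, Wu and Niu [1] drive one atom, which splits the dynamics into $2\times2$ blocks, and run quantum signal-processing estimation [2] in many blocks at once. This improves on the cost they obtain for Hamiltonian reshaping [3]. The method needs a drive during the evolution, and its faster variant also needs entangled inputs and interleaved gates.

The undriven Hamiltonian is diagonal, so it is not parallel-learnable in the sense of [1]. It is natural to ask how much the drive buys. Without it, several atoms placed in superposition become entangled by couplings that can be neither switched off nor undone. It is not clear that single-atom measurements can extract anything useful from such a state.

Previous work does not settle this question. Control is necessary for the Heisenberg limit for broad classes of other Hamiltonians [4–6], and the general control-free algorithms of [5, 6] scale as $1/\epsilon^2$. With control, $s$ sparse coefficients can be learned to Euclidean error $\epsilon'$ in time $\tilde O(s/\epsilon')$ [7, 8]. This gives $\tilde O(n/\epsilon)$ for our problem. Static local fields also give Heisenberg scaling [9]. Metrology with few-qubit measurements has been studied relative to the Cramér–Rao bound [10], which does not count the shots needed to locate $\Theta(n^2)$ unknown parameters. The counting bound of [11] allows each experiment to reveal $n$ bits.

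In this work we determine the cost of learning with no drive, up to logarithms. It is polynomially smaller than the cost in [1], and it matches that of [7, 8] without any control (Table I).

| Method | Control during evolution | Error | Total time |
|---|---|---|---|
| [1], analog | drive and local fields | each coupling | $O(n^2/\epsilon)$ |
| [1], hybrid | drive and gates | each coupling | $O(n^{3/2}/\epsilon)$ |
| [7, 8] | yes | RMS | $\tilde O(n/\epsilon)$ |
| [5] | none | each coupling | $\tilde O(\lVert H\rVert/\epsilon^2)$ |
| This work | none | RMS | $\tilde\Theta(n/\epsilon)$ |
| This work | none | each coupling | $\tilde O(n^{5/4}/\epsilon)$ |

*Table I. Cost of learning a fully connected Ising Hamiltonian. Our lower bound applies to product states and product measurements, for $\epsilon\le1/n$.*

Sec. II A defines the problem and Sec. II B states the results. Sec. II C presents the algorithm, and Sec. II D proves its optimality. Sec. III discusses deployment and Sec. IV lists open questions. The technical proofs are in the Supplementary Material.

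## II. Results

### A. Problem definition

We consider Problem 1 of [1], with
$$H_c=\sum_{i<j}c_{ij}Z_iZ_j,\qquad c\in[-1,1]^M,\qquad M=\tbinom n2 .$$
Write $\|c\|^2=\sum_{i<j}c_{ij}^2$. An estimate $\hat c$ has *RMS error* at most $\epsilon$ if $\|\hat c-c\|\le\epsilon\sqrt M$.

**Definition 1 (Ramsey protocol).** A *shot* prepares a product state of the $n$ atoms, applies $e^{-itH_c}$ for a time $t\ge0$, and performs a measurement whose elements are product operators. This includes measuring atom by atom with feed-forward. A *Ramsey protocol* performs a bounded number of shots, each chosen from earlier outcomes and private randomness. Its *total time* $T$ is the largest possible sum of the times $t$.

This is the access model of [5], with adaptivity and unrestricted classical computation. Throughout, $n$ exceeds an absolute constant, $C$ denotes absolute constants that may change between occurrences, and logarithms are natural. The binary entropy is $\mathsf h$.

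### B. Main results

**Theorem 1 (Learning without a drive).** For $\epsilon\in(0,1)$ and $\delta\in(0,1/2)$, there is a Ramsey protocol that, for every $c$, reaches RMS error $\epsilon$ with probability at least $1-\delta$ in total time
$$T\le \frac{n(\log n)^{C}\log(1/\delta)}{\epsilon}.$$

A shot with one probe atom senses $n$ couplings, and gives a constant signal after time about $1/(\sqrt n\,\epsilon)$. A shot with $\Theta(n)$ probes senses $\Theta(n^2)$ couplings, and needs only time $1/(n\epsilon)$. Our protocol uses about $n^2$ shots of the second kind, together with smaller probe sets for the directions they miss.

One might hope that $n$ probes could also deliver $n$ bits per shot. They cannot.

**Theorem 2 (Optimality).** Let $0<\epsilon\le1/n$ and $L=\log(n/\epsilon)$. A Ramsey protocol that reaches RMS error $\epsilon$ with probability at least $2/3$ for every $c$ has
$$T\ge\frac{n}{C\epsilon L^3}.$$
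If $T\le(n/\epsilon)^2$, it must also be able to run at least $n^2/(CL^5)$ shots.

The algorithm also improves on [1] when every coupling must be accurate.

**Corollary 3.** A Ramsey protocol achieves $\max_{i<j}|\hat c_{ij}-c_{ij}|\le\epsilon$ with probability at least $1-\delta$ in total time $n^{5/4}(\log n)^C\log(1/\delta)/\epsilon$.

Theorem 2 comes from the entanglement created by the couplings. For phases $\theta_{ij}$ and a set $I$ of atoms, put $\theta_I(x)=\sum_{i<j,\ i,j\in I}\theta_{ij}x_ix_j$ and
$$\Lambda_I(\theta)=\max_a\Big|\sum_{x\in\{\pm1\}^I}a(x)\,e^{-i\theta_I(x)}\Big| .$$
The maximum is over product unit vectors $a(x)=\prod_ia_i(x_i)$. Write $\Lambda=\Lambda_{[n]}$. The weighted graph state $e^{-iH_\theta}|+\rangle^{\otimes n}$ has geometric entanglement $n-2\log_2\Lambda$.

**Theorem 4 (Random weighted graph states).** Let the $\theta_{ij}$ be independent and uniform modulo $2\pi$. For every $L\ge\log n$,
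$$\Pr[\log\Lambda>CL^5]\le e^{-10L}.$$

Haar-random states have geometric entanglement $n-O(\log n)$ [12]. Theorem 4 comes close to this with only $M$ commuting two-body phases. For unweighted random graph states the deficit is polynomial in $n$ [13], so the choice of continuous phases matters.

### C. Methods

The algorithm repeatedly shrinks a bound on its error, as in [4, 14]. Let $\hat c$ be the current estimate, let $\Delta=c-\hat c$, and suppose $\|\Delta\|\le b$. We regard $\Delta$ as a symmetric matrix with zero diagonal and rows $\Delta_i$. Put $\ell=\log n$.

#### 1. Single-probe case

Prepare atom $i$ in $|+\rangle$ and the other atoms in a uniformly random basis state $z$. After time $t$, measure atom $i$ in the equatorial plane, either along the direction predicted by $\hat c$ or perpendicular to it. The outcomes $y_\parallel,y_\perp\in\{\pm1\}$ have conditional means $\cos(2t\Delta_i\cdot z)$ and $\sin(2t\Delta_i\cdot z)$. Hence
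$$\mathbb E\,y_\parallel=\prod_l\cos(2t\Delta_{il}),\qquad \mathbb E\,[y_\perp z_j]=\sin(2t\Delta_{ij})\prod_{l\ne j}\cos(2t\Delta_{il}).\tag1$$

**Lemma 5 (Row radii).** In time $Cn^{3/2}b^{-1}\log(n/\delta)$ one can find radii $\rho_i\in\{b,b/2,b/4,\dots\}$ with $\rho_i>b/(2\sqrt n)$ such that, with probability at least $1-\delta$,
$$|\Delta_i|\le\rho_i\ \text{ for all } i,\qquad \sum_i\rho_i^2\le33b^2 .$$

*Proof.* Suppose $|\Delta_i|\le\rho$, and take $t=1/(4\rho)$. By (1), $\mathbb Ey_\parallel\le e^{-1/32}<0.97$ if $|\Delta_i|\ge\rho/2$, and $\mathbb Ey_\parallel\ge1-1/128>0.99$ if $|\Delta_i|\le\rho/4$.

Start from $\rho=b$ and average $C\log(n/\delta)$ shots. If the average exceeds $0.98$, halve $\rho$ and repeat. Stop when it does not, or when $\rho\le b/\sqrt n$. With the stated probability, $|\Delta_i|\le\rho$ holds throughout, and at the end $\rho\le\max(4|\Delta_i|,b/\sqrt n)$. Now use $\sum_i|\Delta_i|^2\le2b^2$. The times form a geometric series. ∎

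#### 2. Multi-probe case

Prepare a set $S$ of atoms in $|+\rangle$, and let them acquire phases $\theta_{ij}$. Measure each atom along an independent uniform equatorial axis, and record the azimuth $\varphi_i$ of the observed eigenstate. With respect to the uniform probability measure on the torus, $\varphi$ has density
$$Q_S=|P_S|^2,\qquad P_S(\varphi)=2^{-|S|/2}\sum_{x\in\{\pm1\}^S}e^{i\varphi\cdot x/2-i\theta_S(x)} .\tag2$$
Local $Z$ fields translate this density. Their score and Fisher matrix are
$$\sigma_S=\nabla\log Q_S,\qquad F_S=\int Q_S\,\sigma_S\sigma_S^{T}.$$
We extend $F_S$ by zero outside $S$. The next lemma, proved in Sec. S1, says that every atom can be kept sensitive, whatever the phases are.

**Lemma 6 (Sensitivity).** For all phases $\theta$:

(a) $0\preceq F_S\preceq I$, and $\int Q_S|u\cdot\sigma_S|^{5/2}\le C|u|^{5/2}$ for every vector $u$.

(b) Every set $S_0$ has a distribution on its subsets $S$ such that $\mathbb E(F_S)_{ii}\ge\gamma$ for all $i\in S_0$. Here $\gamma=1/(128J)$ and $J=\lceil128\ell\rceil+1$.

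We now specify the experiments. Choose a binary digit of the atom index and a radius $\rho$. Let $B$ be the atoms whose digit is $1$, and let $R$ be the atoms whose digit is $0$ and whose radius is $\rho$. Discard the choice if $R$ is empty. The resulting $O(\ell^2)$ blocks $R\times B$ cover all pairs of atoms.

A *design* is a block together with a power of two $s\le r:=|R|$. For each design set
$$Y=\Delta|_{R\times B},\qquad t=\frac{\eta}{\rho\sqrt s},\qquad\theta=t\hat c,\qquad k=2\lceil4/\gamma^2\rceil s .$$
The small parameter $\eta$ is fixed below.

**Definition 2 (Shot of a design).**

1. Draw a uniform $s$-element subset $S_0\subseteq R$, and then draw $S\subseteq S_0$ as in Lemma 6(b).
2. Prepare $S$ in $|+\rangle$ and all other atoms in a uniformly random basis state $z$. Evolve for time $t$.
3. Measure $S$ as above, and subtract the predicted precession $2t\sum_{j\notin S}\hat c_{ij}z_j$ from each $\varphi_i$.

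Define the $R\times R$ matrix $\bar F=(r/s)\,\mathbb EF_S$, and put $G=\bar FY$. Lemma 6 gives $0\preceq\bar F\preceq I$ and $\bar F_{ii}\ge\gamma$. The shots measure $G$ in the following sense, proved in Sec. S2.

**Lemma 7 (Linear response).** For each $R\times B$ matrix $U$ with $\|U\|_F\le b$, there is a function $\xi_U$ of the data of one shot such that
$$|\mathbb E\xi_U-\langle U,G\rangle|\le C\eta^{1/3}b^2,\qquad \mathbb E\xi_U^2\le C\eta^{-10/3}b^4 .$$

A design with few probes needs long shots, so we can afford only enough of them to estimate a low-rank matrix. This suffices. Let $\lambda_i$ denote eigenvalues in decreasing order.

**Lemma 8 (Some design sees the error).** Some design satisfies $\sum_{i\le k}\lambda_i(G^TG)\ge\|\Delta\|^2/(C\ell^5)$.

*Proof.* Let $X$ have zero diagonal. A given pair of atoms lies in $S_0$ with probability at most $(s/r)^2$, and $\|F_S\|_F\le\sqrt s$. Therefore
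$$\langle\bar F,X\rangle\le\frac rs\sqrt s\,\big(\mathbb E\|X|_{S_0\times S_0}\|_F^2\big)^{1/2}\le\sqrt s\,\|X\|_F .$$
The off-diagonal part of $\bar F$ thus has squared Frobenius norm at most $s$. Since the diagonal is at least $\gamma$, at most $As$ eigenvalues of $\bar F$ lie below $\gamma/2$, where $A=\lceil4/\gamma^2\rceil$. If $s=1$, then $\bar F$ is diagonal and there are none.

By interlacing, $\lambda_i(G^TG)\ge(\gamma^2/4)\lambda_{i+As}(Y^TY)$, with no shift when $s=1$. The top $k=2As$ eigenvalues of $G^TG$ therefore dominate, up to the factor $\gamma^2/4$, those of $Y^TY$ with indices in $(As,2As]$. For $s=1$ the window is $(0,2A]$.

These $O(\ell)$ windows cover all indices up to $r$, and some block has $\|Y\|_F^2\ge\|\Delta\|^2/(C\ell^2)$. ∎

The update is a low-rank gradient step, in the spirit of singular value projection [15]. The $R\times B$ matrices of rank at most $k$ and Frobenius norm at most $b$ contain an $\eta b$-net $\mathcal N$ with $\log|\mathcal N|\le Ckn\log(1/\eta)$ [16].

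> **Algorithm 1 (One refinement step).** Input: $\hat c$, $b$, $\delta$.
>
> 1. Find the row radii of Lemma 5, with failure probability $\delta/2$.
> 2. For each design, run $N=C\eta^{-4}\big(kn\log(1/\eta)+\log(n/\delta)\big)$ shots.
> 3. For each design and each $U\in\mathcal N$, compute a median-of-means estimate $e(U)$ of $\mathbb E\xi_U$.
> 4. Choose the design and the $U$ that maximize $2e(U)-\|U\|_F^2$. Add $U$ to $\hat c$ on $R\times B$.

*Proof of Theorem 1.* Put $\alpha=C\eta^{1/3}$ and $\Gamma(U)=2\langle U,G\rangle-\|U\|_F^2$. Let $\Gamma^*$ be the maximum of $\Gamma$ over all designs and all $U$ of rank at most $k$. It is attained at a truncated singular value decomposition of some $G$, whose norm is at most $b$. By Lemma 8, $\Gamma^*\ge\|\Delta\|^2/(C\ell^5)$.

By Lemma 7 and a union bound, with probability at least $1-\delta$ the radii are correct and every $e(U)$ is within $C\eta^{1/3}b^2$ of $\langle U,G\rangle$. The chosen $U$ then satisfies $\Gamma(U)\ge\Gamma^*-\alpha b^2$.

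Let $\Pi$ project onto the row space of $U$, and put $U'=G\Pi$. Then
$$\Gamma(U)=\|U'\|_F^2-\|U-U'\|_F^2,\qquad\|U'\|_F^2=\Gamma(U')\le\Gamma^* .$$
Hence $\|U-U'\|_F^2\le\alpha b^2$ and $\|U'\|_F^2\ge\Gamma^*-\alpha b^2$. Since $\bar F^2\preceq\bar F$, we have $\langle Y,U'\rangle\ge\|U'\|_F^2$, and so
$$\|Y-U'\|_F^2\le\|Y\|_F^2-\|U'\|_F^2 .$$
The new squared error is therefore at most $\|\Delta\|^2-\Gamma^*+C\sqrt\alpha\,b^2$. Take $\eta$ to be a small enough constant times $\ell^{-30}$. Then we may replace $b^2$ by $(1-\kappa)b^2$, where $\kappa=1/(C\ell^5)$.

There are $O(\ell^3)$ designs. Since $s\le n$ and $\rho>b/(2\sqrt n)$, each takes time
$$Nt\le\ell^C\,\frac{n\sqrt s}{\rho}\log\frac1\delta\le\ell^C\,\frac{n^2}{b}\log\frac1\delta .$$
Start from $\hat c=0$ and $b=\sqrt M$, and stop when $b\le\epsilon\sqrt M$. Give the $j$th step from the end failure probability $2^{-j}\delta$. The total time is at most
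$$\ell^C\,\frac{n^2}{\epsilon\sqrt M}\sum_{j\ge1}(1-\kappa)^{(j-1)/2}\Big(j+\log\frac1\delta\Big),$$
which gives the claim. ∎

*Proof of Corollary 3.* Use Theorem 1 to reach $\|\Delta\|\le b:=\epsilon n^{-1/4}\sqrt M$, and then apply Lemma 5. Probe each atom $i$ alone with $t=1/(4\rho_i)$.

The ratio of the second mean in (1) to the first is $\tan(2t\Delta_{ij})$, and the first is at least $7/8$. By Hoeffding's inequality, $C(1+\rho_i^2/\epsilon^2)\log(n/\delta)$ shots give every $\Delta_{ij}$ to within $\epsilon$. The added time is at most
$$C\sum_i\Big(\frac1{\rho_i}+\frac{\rho_i}{\epsilon^2}\Big)\log\frac n\delta\le C\Big(\frac{n^{3/2}}b+\frac{\sqrt n\,b}{\epsilon^2}\Big)\log\frac n\delta\le\frac{Cn^{5/4}}\epsilon\log\frac n\delta .\qquad∎$$

### D. Optimality discussion

We prove Theorem 2 by bounding the information gained per unit time. Short shots disturb few atoms, and long shots produce states that product measurements cannot read. We may assume $T\le e^{2L}$.

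**The hard instances.** At least half of all symmetric sign matrices with zero diagonal have operator norm at most $C\sqrt n$. Greedy packing at Hamming distance greater than $M/4$ gives a set $\mathcal D\subset\{\pm2\epsilon\}^M$ with $\log|\mathcal D|\ge M/10$. Its elements are more than $2\epsilon\sqrt M$ apart and satisfy $\|\Delta\|_{\rm op}\le C\epsilon\sqrt n$.

Let $c=c^0+\Delta$, where $\Delta$ is uniform on $\mathcal D$ and $c^0$ has independent $N(0,1/(100L))$ entries. Let $\mathcal G$ be the event that $c\in[-1,1]^M$ and
$$\log\Lambda(tc)\le CL^5\quad\text{for all }t\in[40L,e^{2L}].\tag3$$

We claim that $\Pr[\mathcal G]\ge1/2$. Fix $\Delta$. The probability that $c$ leaves the cube is at most $2Me^{-12L}$.

For $t\ge40L$, the variable $tc_{ij}$ is Gaussian with variance at least $16L$. Modulo $2\pi$, its density relative to the uniform law is at most $1+2\sum_{j\ge1}e^{-8Lj^2}$. The joint density is therefore at most $2$. Theorem 4 then gives (3) on a grid of spacing $n^{-2}$, except with probability $2e^{-6L}$.

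To pass to all $t$, write $e^{-i\beta x_ix_j}=\cos\beta-i\sin\beta\,x_ix_j$. Multiplication by $x_ix_j$ preserves product unit vectors, so changing one phase by $\beta$ multiplies $\Lambda$ by at most $1+|\beta|$. Thus $\log\Lambda(tc)$ is $M$-Lipschitz in $t$ on the cube, and the claim follows.

From now on, condition on $\mathcal G$. The conditional entropy of $\Delta$ given $c^0$ is at least $\log|\mathcal D|-\log2$. A successful estimate and $c^0$ together identify $\Delta$, so Fano's inequality gives
$$I(\Delta;\text{data}\mid c^0)\ge M/20 .\tag4$$
Consider one shot, conditioned on $c^0$, the private randomness and all earlier outcomes. Let $\psi$ be its input state, and set $t_1=40L^2/(n\epsilon)\ge40L$.

**Long shots, $t\ge t_1$.** Refine the measurement into elements $|\chi_y\rangle\langle\chi_y|$ with product vectors $\chi_y$. The function $\overline{\chi_y(x)}\psi(x)$ is also a product vector, so
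$$p_c(y)=\Big|\sum_x\overline{\chi_y(x)}\psi(x)e^{-itH_c(x)}\Big|^2\le\Lambda(tc)^2\sum_x|\chi_y(x)|^2|\psi(x)|^2 .$$
The last sum is a probability distribution in $y$ that does not depend on $c$. By (3), the shot carries information at most
$$CL^5\le CL^5\,t/t_1\le CL^3n\epsilon t .$$

**Short shots, $t<t_1$.** Undo the known unitary $e^{-itH_{c^0}}$. By Holevo's bound and subadditivity, the information is at most $\sum_i\mathsf h(e_i)$. Here $e_i$ is the average probability that atom $i$ has left its initial state under $e^{-itH_\Delta}$.

The reduced state of atom $i$ is a mixture of rotations $e^{-it(\Delta z)_iZ}$ of its initial state, with $z$ distributed as $|\psi(z)|^2$. Hence
$$\sum_ie_i\le t^2\,\mathbb E|\Delta z|^2\le w^2,\qquad w:=Cn\epsilon t\le CL^2 .$$
Concavity and $\mathsf h(y)\le y\log(e/y)$ give $\sum_i\mathsf h(e_i)\le w^2\log(en)+w$. This is again at most $CL^3n\epsilon t$, and also at most $CL^5$.

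By the chain rule, the left side of (4) is at most $CL^3n\epsilon T$. It is also at most $CL^5$ times the maximal number of shots. Both claims of Theorem 2 follow. ∎

## III. Experiment deployment

Algorithm 1 needs site-resolved rotations before and after the evolution, and nothing during it. It uses no ancillas and no feed-forward within a shot.

Theorem 1 tolerates a small error that does not depend on $\epsilon$. Suppose errors are independent between shots and, for every setting, change the outcome distribution by at most $\eta^2$ in total variation. This is within the margin of Lemma 5, and it is absorbed by the first error term in (S2) below. We do not prove robustness to a constant error rate per atom.

The results are asymptotic. The logarithmic powers are large, and computing the scores and searching the nets takes exponential classical time. For small devices the algorithms of [1] remain the practical choice.

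## IV. Conclusion

For $\epsilon\le1/n$, Ramsey experiments learn a fully connected Ising Hamiltonian to RMS error $\epsilon$ in time $\tilde\Theta(n/\epsilon)$. Parallel probes help by making each bit sensitive to more couplings. On the hard instances, they cannot raise the number of bits per shot above a polylogarithm.

Three questions remain open here. Can time $\tilde O(n/\epsilon)$ be reached without control and with efficient post-processing? What is the right exponent of $n$ when every coupling must be accurate? Our results place it between $1$ and $5/4$. Finally, can the deficit in Theorem 4 be reduced to $O(\log n)$?

# Supplementary Material

## S1. Proof of Lemma 6

**Part (a).** Let $|u|=1$, and let a prime denote $u\cdot\nabla$. Parseval's identity gives $\|P_S'\|_2^2=1/4$ and $\|P_S''\|_2^2\le3/16$. Therefore $u^TF_Su=4\int(|P_S|')^2\le1$.

For the higher moment we integrate by parts, in the style of [17]. Put $f=\sqrt{Q_S+\tau}$ with $\tau>0$. Then $|f'|\le|P_S'|$ and $f''\ge-|P_S''|$. The derivative of $f^{1/2}|f'|^{1/2}f'$ integrates to zero, so
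$$\int f^{-1/2}|f'|^{5/2}=-3\int f^{1/2}|f'|^{1/2}f''\le3\|f\|_2^{1/2}\|P_S'\|_2^{1/2}\|P_S''\|_2 .$$
As $\tau\to0$, the integrand on the left tends almost everywhere to $2^{-5/2}Q_S|u\cdot\sigma_S|^{5/2}$. Fatou's lemma completes the proof.

**Part (b).** The proof combines a which-path identity, as in [18], with a telescoping entropy argument resembling the area theorem of coding theory [19].

Let $S=S'\cup\{i\}$ with $i\notin S'$. Let $Q_\pm$ be the translates of $Q_{S'}$ by $\pm2(\theta_{ij})_{j\in S'}$, and put
$$\bar Q=\frac{Q_++Q_-}2,\qquad a=\frac{\min(Q_+,Q_-)}{2\bar Q},\qquad v^2=4a(1-a).$$
Separating the terms $x_i=\pm1$ in (2) gives $Q_S=\bar Q\,(1+v\cos(\varphi_i-\phi))$, where $\bar Q$, $v$ and $\phi$ do not depend on $\varphi_i$. The mean of $v^2\sin^2\varphi/(1+v\cos\varphi)$ over the circle is $1-\sqrt{1-v^2}=2a$. Hence
$$(F_S)_{ii}=2\int\bar Qa .$$

Let $D(S)=\int Q_S\log Q_S\ge0$, so that $D(\emptyset)=0$. Both $Q_+$ and $Q_-$ have the same relative entropy as $Q_{S'}$. Thus
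$$\int\bar Q\log\bar Q=D(S')-\log2+\int\bar Q\,\mathsf h(a).$$
Since $(1+y)\log(1+y)\le y+y^2$, we also have
$$D(S)\le\int\bar Q\log\bar Q+\int\bar Q\,v^2/2,\qquad v^2/2\le2a .$$
Jensen's inequality now gives
$$D(S)-D(S')\le-\log2+\mathsf h\big((F_S)_{ii}/2\big)+(F_S)_{ii}.\tag{S1}$$

Take any set $W$ of $m$ atoms and add its atoms one at a time. Let $\bar f$ be the average of $(F_S)_{ii}$ over these $m$ steps. Summing (S1) and using $D(W)\ge0$ and concavity, we get $\mathsf h(\bar f/2)+\bar f\ge\log2$. Since $\mathsf h(1/8)+1/4<\log2$, it follows that $\bar f\ge1/4$.

Average over a uniformly random order, and let $S_j$ be the first $j$ atoms. Then
$$\sum_{j=1}^m\frac{\mathbb E\operatorname{tr}F_{S_j}}j\ge\frac m4 .$$
The terms with $j\le m/8$ contribute at most $m/8$. The other terms contribute at most $8\max_{S\subseteq W}\operatorname{tr}F_S$. So some $S\subseteq W$ has $\operatorname{tr}F_S\ge m/64$, and at least $m/128$ of its atoms have $(F_S)_{ii}\ge1/128$.

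Start with $W=S_0$, remove these atoms from $W$, and repeat. After at most $J$ rounds no atom remains. The uniform distribution on the chosen sets $S$ has the required property. ∎

## S2. Proof of Lemma 7

Let $U_S$ denote the rows of $U$ in $S$, and let $z_B$ be the restriction of $z$ to $B$. Put $K=\eta^{-2/3}$, and let $[\,\cdot\,]_K$ denote truncation to $[-K,K]$. Define
$$X=-\frac{\sigma_S(\varphi)\cdot U_Sz_B}{\|U_S\|_F},\qquad\xi_U=\frac r{2st}\,\|U_S\|_F\,[X]_K ,$$
with $\xi_U=0$ if $U_S=0$. We have $\mathbb E\|U_S\|_F^2\le(s/r)b^2$, and $\sqrt r\rho\le6b$ by Lemma 5. Therefore
$$\frac r{2st}\big(\mathbb E\|U_S\|_F^2\big)^{1/2}\le\frac{\sqrt r\,\rho\,b}{2\eta}\le\frac{3b^2}\eta .$$
This proves the second-moment bound.

Fix $S$. Given $z$, the outcome has density $|\tilde P|^2$, where $\tilde P$ is the sum (2) with the extra factor $e^{-ig(x,z)}$ and
$$g=t\sum_{i<j,\ i,j\in S}\Delta_{ij}x_ix_j+t\sum_{i\in S,\ j\notin S}\Delta_{ij}x_iz_j .$$
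For uniform $x$ and $z$ we have $\mathbb Eg^2\le t^2s\rho^2=\eta^2$. The Bonami inequality for quadratic polynomials gives $\mathbb Eg^4\le81\eta^4$.

Use $|e^{-ig}-1+ig|\le g^2/2$, together with Parseval and Cauchy–Schwarz. They show that $|\tilde P|^2$ differs from its first-order expansion in $g$ by at most $10\eta^2$ in $L^1$, on average over $z$. The only term of this expansion that depends on $z_B$ is
$$Q_SX',\qquad X'=-2t\,\sigma_S\cdot Y_Sz_B .$$
The function $[X]_K$ is odd in $z_B$, so the other terms contribute nothing to its mean.

Take norms with respect to $Q_S$ and uniform $z_B$. Lemma 6(a) and the Khintchine–Kahane inequality give $\|X\|_{5/2}\le C$ and $\|X'\|_{5/2}\le Ct\|Y_S\|_F\le C\eta$. Since $|X-[X]_K|\le K^{-1/2}|X|^{3/2}$, Hölder's inequality shows that removing the truncation costs at most $C\eta K^{-1/2}$. Without truncation,
$$\mathbb E_z\int Q_SXX'=\frac{2t\operatorname{tr}(U_S^TF_SY_S)}{\|U_S\|_F}.$$
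Consequently
$$\Big|\mathbb E\big[[X]_K\,\big|\,S\big]-\frac{2t\operatorname{tr}(U_S^TF_SY_S)}{\|U_S\|_F}\Big|\le10K\eta^2+C\eta K^{-1/2}\le C\eta^{4/3}.\tag{S2}$$
Multiply by $r\|U_S\|_F/(2st)$ and average over $S$. The main term becomes $\langle U,\bar FY\rangle$, and the error is at most $C\eta^{1/3}b^2$. ∎

## S3. Binary matrices with equal Gram matrices

The moments needed for Theorem 4 count pairs of binary matrices with the same Gram matrix. Related questions about subspaces and isometries meeting the cube appear in [20, 21]. We need a bound that is uniform in the density of the columns. Let $\mu_\beta$ be the product Bernoulli$(\beta)$ measure on $\{0,1\}^p$.

**Lemma S1.** Let $0<q\le1/2$, let $\beta_1,\dots,\beta_m\in[q/4,3q/2]$, and suppose $m\ge40p\log(2p+1)$. Let $\mathcal L$ be the set of vectors in $\{0,1\}^p$ with at most $3pq/2$ ones. Then
$$\sum\ \prod_{i=1}^m\mu_{\beta_i}(z_i)\le3^m ,$$
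where the sum is over all $z_1,w_1,\dots,z_m,w_m\in\mathcal L$ with $z_i\cdot z_j=w_i\cdot w_j$ for all $i,j$.

*Proof.* For each term, the real span $V$ of the pairs $(z_i,w_i)$ is the graph of a linear isometry $O$ defined on a subspace of $\mathbb R^p$. Let $E_V$ be the set of $z\in\mathcal L$ in that subspace with $Oz\in\mathcal L$. Given $V$, the $z_i$ determine the $w_i$. So the sum is at most $\sum_V\prod_i\mu_{\beta_i}(E_V)$.

Let $V_k\subseteq\mathbb R^p$ be spanned by the differences of elements of $E_V$ at Hamming distance at most $k$. Put $r_k=p-\dim V_k$. Define the *level* of $V$ as the least $k\ge1$ with $qr_k\le k$.

*There are few spaces of level $k$.* Such a $V$ is spanned by at most $p$ pairs $(y,Oy)$, where $y$ is one of these differences, together with at most $k/q$ pairs in $\mathcal L^2$. Both $y$ and $Oy$ lie in $\{0,\pm1\}^p$. Since $O$ preserves length, each has at most $k$ nonzero entries. The number of spaces of level $k$ is therefore at most
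$$(2p+1)^{2kp}\,(p+1)^{3pq\cdot k/q}\le(2p+1)^{5kp}\le e^{km/8}.$$

*Spaces of high level have small measure.* Let $k\ge2$. Choose a set $I$ of $r_{k-1}>(k-1)/q$ coordinates such that $\mathbb R^I\cap V_{k-1}=\{0\}$. Distinct elements of $E_V$ that agree outside $I$ then differ in at least $k$ places.

Put $\beta'=\min(\beta_i,1-\beta_i)\ge q/4$. A Bernoulli$(\beta_i)$ bit can be generated as a fair bit with probability $2\beta'$, and as a fixed value otherwise. Condition on the coordinates outside $I$ and on which coordinates of $I$ are fair. If $j$ of them are fair, the Singleton bound shows that $E_V$ has conditional probability at most $2^{-\min(j,k-1)}$. Hence
$$\mu_{\beta_i}(E_V)\le2^{-(k-1)}+(1-\beta')^{|I|}\le2e^{-(k-1)/4}.$$
The last bound is trivially true for $k=1$.

The whole sum is at most $(2e^{1/4})^m\sum_{k\ge1}e^{-km/8}\le3^m$. ∎

## S4. Proof of Theorem 4

The optimal product vector can mix very different superposition weights. We remove one class of atoms with comparable weights at a time, and show that each removal changes $\log\Lambda_I$ by at most $CL^3$.

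**Setup.** Consider sets $B\subseteq I\subseteq[n]$ with $|I|\ge240L^2$ and $m:=|B|\ge|I|/(3L)$. Put $p=\lfloor m/(80L)\rfloor$. Then $p\ge m/(160L)$ and $2p+1\le n$.

Fix signs $\varsigma\in\{\pm1\}^B$. For $y\in\{0,1\}^B$, let $x(y)_i=\varsigma_i(-1)^{y_i}$. For a product unit vector $a'$ on $I\setminus B$, define the polynomial
$$f_{a'}(u)=\sum_{y\in\{0,1\}^B}u^y\sum_{x'\in\{\pm1\}^{I\setminus B}}a'(x')\,e^{-i\theta_I(x(y),x')}=\sum_yu^y\,e^{-i\theta_B(x(y))}\,\omega_{a'}(y).$$
The factor $\omega_{a'}(y)$ does not involve the phases inside $B$. The phases between $B$ and $I\setminus B$ only multiply $a'$ by single-atom phases, so $|\omega_{a'}(y)|\le\Lambda_{I\setminus B}$.

For $d\in\{0,\dots,p\}^B$, let $G_d(a')$ be the coefficient of $u^d$ in $f_{a'}^p$. Put $\beta_i=d_i/p$ and
$$X_d(a')=|G_d(a')|^2\prod_{i\in B}\beta_i^{d_i}(1-\beta_i)^{p-d_i}.$$
Call $d$ *admissible* if there is a set $B'\subseteq B$ with $\sum_{i\in B\setminus B'}d_i\le252mL$ such that one of the following holds:

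- $B'$ is empty;
- $|B'|\ge m/2$, and for some $q\in(0,1/2]$ we have $\beta_i\in[q/4,3q/2]$ for all $i\in B'$.

**Step 1: admissible coefficients are small.** The coefficient $G_d$ is a sum over binary $p\times B$ matrices $Z$ with column sums $d$. If the columns are $z_i$, the phase $\theta_{ij}$ enters with multiplicity
$$\varsigma_i\varsigma_j\,(p-2d_i-2d_j+4z_i\cdot z_j).$$
Average $|G_d|^2$ over the phases inside $B$. Only pairs $(Z,W)$ with equal Gram matrices survive, so
$$\mathbb EX_d(a')\le\Lambda_{I\setminus B}^{2p}\sum_{Z^TZ=W^TW}\ \prod_i\mu_{\beta_i}(z_i).$$
Here both matrices have column sums $d$.

Let $d$ be admissible. Lemma S1 bounds the sum over the columns in $B'$ by $3^m$. For each other column, drop the constraints except for its weight. The sum over $z_i$ is at most $1$, and there are at most $p^{d_i}$ choices of $w_i$. Therefore
$$\mathbb EX_d(a')\le\Lambda_{I\setminus B}^{2p}\,e^{CmL^2}.$$

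The coefficient $G_d$ is homogeneous of degree $p$ in each single-atom factor of $a'$. The space of such polynomials in one factor has dimension $p+1$, and its reproducing kernel is constant on the unit sphere. Hence $\max_{a'}X_d$ is at most $(p+1)^{|I|}$ times the Haar average of $X_d$.

For each value of $|I|$ there are at most $e^{4|I|L}$ tuples $(I,B,\varsigma,d)$. Apply Markov's inequality with factor $e^{15|I|L}$, conditionally on the phases not inside $B$, and take a union bound. Recall that $|I|\le3Lm$. With probability at least $1-e^{-10L}$, all admissible tuples satisfy
$$\max_{a'}X_d(a')\le\Lambda_{I\setminus B}^{2p}\,e^{CmL^2}.\tag{S3}$$
Fix phases for which this holds.

**Step 2: a maximizer has a large admissible coefficient.** Let $|I|\ge240L^2$, and let $a$ attain $\Lambda_I$. Let $\varsigma_i$ be a most likely value under $|a_i|^2$, and put $q_i=|a_i(-\varsigma_i)|^2\le1/2$.

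Form one class from the atoms with $q_i\le1/n$. Divide the others into dyadic classes $q_i\in(q/2,q]$, with $q=1/2,1/4,\dots$. There are at most $3L$ classes. Let $B$ be a largest one, and let $a'$ be the restriction of $a$ to $I\setminus B$.

By the definition of $\Lambda_I$,
$$|f_{a'}(u)|^2\le\Lambda_I^2\prod_{i\in B}(1+|u_i|^2)\qquad\text{for all }u\in\mathbb C^B .$$
Equality holds at a point with $|u_i|^2=q_i/(1-q_i)$. Cauchy's estimate with squared radii $\beta_i/(1-\beta_i)$ gives $X_d\le\Lambda_I^{2p}$ for every $d$. The cases $\beta_i\in\{0,1\}$ follow by taking limits.

At the point of equality, one of the $(p+1)^m$ terms of $f_{a'}^p$ is at least as large as their average. Thus some $d$ satisfies
$$X_d\,\exp\Big(-p\sum_i\mathrm{KL}(\beta_i\|q_i)\Big)=|G_d|^2\prod_iq_i^{d_i}(1-q_i)^{p-d_i}\ge\Lambda_I^{2p}\,(p+1)^{-2m}.$$
For this $d$ we obtain both
$$X_d\ge\Lambda_I^{2p}e^{-2mL}\qquad\text{and}\qquad p\sum_i\mathrm{KL}(\beta_i\|q_i)\le2mL .\tag{S4}$$

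Call $i$ *regular* if $|\beta_i-q_i|\le q_i/2$. The inequality $\mathrm{KL}(\beta\|q)\ge(\beta-q)^2/(2\max(\beta,q))$ shows that an irregular $i$ has $\mathrm{KL}(\beta_i\|q_i)\ge\max(\beta_i,q_i)/18$. Hence
$$\sum_{i\text{ irregular}}\max(d_i,pq_i)\le36mL .$$
We check that $d$ is admissible in each of three cases.

- If $B$ is the class $q_i\le1/n$, then $\sum_id_i\le36mL+3m/2$. Take $B'=\emptyset$.
- If $B$ is dyadic and at least half of its atoms are regular, let $B'$ be the regular atoms.
- If $B$ is dyadic and more than half of its atoms are irregular, then $pq\le144L$. So $\sum_id_i\le36mL+216mL$. Take $B'=\emptyset$.

**Step 3: iteration.** Combining (S3) and (S4) gives
$$\log\Lambda_I\le\log\Lambda_{I\setminus B}+\frac{CmL^2}p\le\log\Lambda_{I\setminus B}+CL^3 .$$
Each removal deletes at least a fraction $1/(3L)$ of the remaining atoms. Starting from $I=[n]$, fewer than $240L^2$ atoms remain after at most $4L^2$ removals. For the remaining set, Cauchy–Schwarz gives $\Lambda_I\le2^{|I|/2}$. Therefore $\log\Lambda\le CL^5$. ∎
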